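\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}

\title{\bf An Elementary Proof of Asymptotic Normality for Double Probability Integral Transform Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double probability integral transform residuals are used to check regression models with discrete outcomes. Their justification is a theorem of Yang (2024): under the true model, their empirical distribution function is asymptotically normal at each fixed point. We give a short proof. By monotonicity, the residual distribution function lies between two ordinary empirical averages, and a finite cover together with Chebyshev's inequality shows that the two have the same expansion. The argument needs no Donsker theorem, chaining, $U$-statistics or functional delta method. We also spell out the regularity of the likelihood, which the original statement leaves unspecified. The form we use follows from the textbook conditions for maximum likelihood, and an example shows that the statement is false if no such condition is understood.
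\end{abstract}

\section{Introduction}

Counts and other discrete responses are routinely analyzed by parametric regression, and the fitted model is usually checked by comparing residuals with a reference distribution. For a continuous response $Y$ with conditional distribution function $F(\cdot|X)$, the transform $F(Y|X)$ is uniform and provides such residuals. For a discrete response it is not uniform, even when the model is right.

Several remedies are available. \citet{DS} restored uniformity by randomization. \citet{CGH} used a nonrandomized transform, and goodness-of-fit tests based on that idea were developed by \citet{KV} and \citet{YGN}. \citet{Y} instead applied a second probability integral transform, estimated from the covariates, to $F(Y|X)$. This yields the double probability integral transform (DPIT) residuals. \citet{RYG} studied the corresponding notion of calibration at the population level.

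The main theorem of \citet{Y} gives the Gaussian limit of the empirical distribution function of these residuals. The difficulty is that every residual depends on the whole sample twice, through the estimated parameter and through the estimated second transform, and is then placed inside an indicator. The general tools for such problems are Donsker classes indexed by estimated functions \citep{VW} and the functional delta method; see \citet{BK} for the related P--P process. The only earlier proof of the theorem that we know of is in the supplement to \citet{Y}. We have not had access to it, and nothing below relies on it.

In this paper, we prove the theorem using only Chebyshev's inequality, dominated convergence and the ordinary central limit theorem. The estimated second transform is monotone, so it suffices to evaluate it at two points, both chosen on the uniform scale. On that scale its mean is exactly the identity, so no density or inverse has to be differentiated. The devices are classical. The monotone inversion follows the idea of \citet{Gh} for sample quantiles, and the finite cover is of the kind used by \citet{Bi} and \citet{Ra}. Our contribution is to reduce the theorem to them.

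Section~\ref{sec:dpit} states the theorem and its assumptions, Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conc} concludes. The appendices concern the hypotheses only. Appendix~\ref{app:reg} derives our regularity condition from the usual ones, and Appendix~\ref{app:ex} shows that it cannot be omitted.

\section{Double Probability Integral Transform Residuals}\label{sec:dpit}

\subsection{Construction}

Let $Y$ take values in the nonnegative integers, with conditional distribution function $F_\beta(y|x)$ and mass function $p_\beta(y|x)$. The law of $X$ does not depend on $\beta$. Write $P_\beta$ for the law of $(X,Y)$. The data $(X_i,Y_i)$, $i=1,\ldots,n$, are i.i.d.\ from $P=P_{\beta_0}$, where $\beta_0$ is an interior point of a Euclidean parameter set. We write $Pf$ for the mean of $f$, $\Pn f$ for its sample average, and $\Gn=\sqrt n(\Pn-P)$.

With $F_\beta^{(-1)}(t|x)=\sup\{y:F_\beta(y|x)\le t\}$, put
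\[
K_\beta(t,x)=F_\beta\big(F_\beta^{(-1)}(t|x)\,\big|\,x\big)=P_\beta\{F_\beta(Y|X)\le t\mid X=x\}.
\]
For $t<1$, this is the largest value $F_\beta(y|x)$ not exceeding $t$, or $0$ if there is none. Define
\[
G_\beta(t)=\E K_\beta(t,X),\qquad
\tilde G_{\beta,\beta_0}(t)=P\{F_\beta(Y|X)\le t\},\qquad
R_\beta(x,y)=G_\beta\big(F_\beta(y|x)\big).
\]
As in \citet{Y}, we work in the setting where $F_\beta(Y|X)$ is a continuous variable, that is, $G_\beta$ is continuous. For $0<u<1$, let $G_\beta^{-1}(u)$ be the largest $t$ with $G_\beta(t)=u$.

Given the maximum likelihood estimator $\hat\beta$, the DPIT residuals are
\[
\hat r_i=\hat G_i\big(F_{\hat\beta}(Y_i|X_i)\big),\qquad
\hat G_i(t)=\frac1{n-1}\sum_{j\ne i}K_{\hat\beta}(t,X_j).
\]

\subsection{Large Sample Properties}

Let $\dot l$ and $I$ be the score function and the Fisher information at $\beta_0$, and set
\[
T_n(s)=\frac1{\sqrt n}\sum_{i=1}^n\big\{1(\hat r_i\le s)-s\big\}.
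\]

\begin{theorem}[\citealp{Y}, Theorem 2.1]\label{main}
Let the model be correctly specified and regular, and let Assumptions \ref{eff}--\ref{lip} hold. Fix $0<s<1$. Then the derivative
$d_s=\partial\,\tilde G_{\beta,\beta_0}\big(G_\beta^{-1}(s)\big)/\partial\beta\,\big|_{\beta=\beta_0}$
exists, and
\[
T_n(s)=\Gn g_s+o_P(1),
\]
where
\[
g_s=f_s+d_s'I^{-1}\dot l,\qquad
f_s(x,y)=1\{R_{\beta_0}(x,y)\le s\}-K_{\beta_0}\big(G_{\beta_0}^{-1}(s),x\big).
\]
In particular, $T_n(s)$ converges weakly to the Gaussian distribution with mean $Pg_s=0$ and variance $Pg_s^2-(Pg_s)^2$.
\end{theorem}

The term $f_s$ compares an indicator with its conditional mean given $X$, and the other term accounts for the estimation of $\beta$. The endpoints are degenerate. Indeed, $T_n(1)=0$. Also $0\le T_n(0)\le n^{-1/2}$, because $\hat r_i=0$ requires $F_{\hat\beta}(Y_i|X_i)$ to be the strict minimum of the $n$ positive values $F_{\hat\beta}(Y_j|X_j)$.

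\subsection{Assumptions}

The following are the three assumptions of \citet{Y}, with efficiency written in its usual form.

\begin{assumption}\label{eff}
The estimator is asymptotically efficient: $P\dot l=0$, the matrix $I=P\dot l\dot l'$ is finite and nonsingular, and $\sqrt n(\hat\beta-\beta_0)=I^{-1}\Gn\dot l+o_P(1)$.
\end{assumption}

\begin{assumption}\label{den}
Under $P$, the variable $R_\beta(X,Y)$ has a density that is bounded uniformly for $\beta$ near $\beta_0$.
\end{assumption}

When the support of the model does not depend on $\beta$, Assumption~\ref{den} implies the continuity of $G_\beta$. The proof makes no other use of it.

\begin{assumption}\label{lip}
There is a constant $\alpha$ such that $|R_\beta(x,y)-R_\gamma(x,y)|\le\alpha|\beta-\gamma|$ for all $(x,y)$ and all $\beta,\gamma$ near $\beta_0$.
\end{assumption}

\citet{Y} refers to regularity conditions for maximum likelihood but does not list them. We need only two of their consequences. Let
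\[
\Delta_{\beta,\delta}(x)=\sup_{|\gamma-\beta|\le\delta}\ \sup_y|F_\gamma(y|x)-F_\beta(y|x)|,
\]
replaced by a measurable majorant if necessary. We call the model \emph{regular} if, for some constant $C$, as $(\beta,\delta)\to(\beta_0,0)$,
\begin{align}
\sup_{|f|\le1}\big|(P_\beta-P)f-(\beta-\beta_0)'P(\dot lf)\big|&=o(|\beta-\beta_0|),\tag{R1}\label{R1}\\
\E\Delta_{\beta,\delta}(X)&\le C\delta+o(|\beta-\beta_0|).\tag{R2}\label{R2}
\end{align}
Condition \eqref{R1} says that $\dot l$ is the score, and \eqref{R2} is a weak form of domination. Both hold if the derivative of the mass function is dominated, as in \citet{Cr}, or if the score is dominated, or under the conditions of \citet[Theorem 5.39]{vdV}; see Appendix~\ref{app:reg}. A stronger version of \eqref{R2} appears as Assumption 3(C) in \citet{KV}. Proposition~\ref{ex} shows that the theorem is false if \eqref{R2} is dropped.

\section{Proof of the Theorem}\label{sec:proof}

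We first show that a root-$n$ consistent estimate may be inserted into a centered average.

\begin{lemma}\label{plug}
Let $\phi_\theta$ be $[0,1]$-valued functions indexed by a Euclidean parameter. Suppose that $|\phi_\vartheta-\phi_\theta|\le\omega_{\theta,\delta}\le1$ whenever $|\vartheta-\theta|\le\delta$, where
\[
P\omega_{\theta,\delta}\le C\delta+o(|\theta-\theta_0|)\qquad\text{as }(\theta,\delta)\to(\theta_0,0).
\]
If $\hat\theta=\theta_0+O_P(n^{-1/2})$, then $\Gn\phi_{\hat\theta}=\Gn\phi_{\theta_0}+o_P(1)$.
\end{lemma}

\begin{proof}
Fix $M,\epsilon>0$ and a finite $\epsilon$-net $h_1,\ldots,h_N$ in the ball $\{|h|\le M\}$. Put $\theta_j=\theta_0+h_j/\sqrt n$ and $\omega_j=\omega_{\theta_j,\epsilon/\sqrt n}$. If $\sqrt n|\hat\theta-\theta_0|\le M$, then $|\phi_{\hat\theta}-\phi_{\theta_j}|\le\omega_j$ for some $j$, so
\[
|\Gn(\phi_{\hat\theta}-\phi_{\theta_0})|
\le\max_{j\le N}\Big\{|\Gn(\phi_{\theta_j}-\phi_{\theta_0})|+\Gn\omega_j+2\sqrt nP\omega_j\Big\}.
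\]
For $|f|\le1$, the variance of $\Gn f$ is at most $P|f|$. Since $P|\phi_{\theta_j}-\phi_{\theta_0}|\le P\omega_{\theta_0,M/\sqrt n}\to0$ and $P\omega_j\to0$, the first two terms are $o_P(1)$ by Chebyshev's inequality. The third is at most $2C\epsilon+o(1)$. Now let $\epsilon\to0$ and $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $\theta=(\beta,u)$ near $\theta_0=(\beta_0,s)$, define
\begin{align*}
a_\theta(x,y)&=1\{F_\beta(y|x)\le G_\beta^{-1}(u)\}=1\{R_\beta(x,y)\le u\},\\
b_\theta(x)&=K_\beta\big(G_\beta^{-1}(u),x\big)=\max\{F_\beta(y|x):R_\beta(x,y)\le u\},
\end{align*}
with $\max\emptyset=0$. Both are nondecreasing in $u$, and $f_s=a_{\theta_0}-b_{\theta_0}$.

\medskip\noindent\emph{Step 1: means.}
By the definition of $G_\beta$,
\begin{equation}\label{meanb}
Pb_\theta=P_\beta a_\theta=u.
\end{equation}
As $\theta\to\theta_0$, Assumption~\ref{lip} gives $a_\theta\to a_{\theta_0}$ outside the null set $\{R_{\beta_0}=s\}$. Hence $P(\dot la_\theta)\to P(\dot la_{\theta_0})$, and \eqref{R1} yields
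\begin{equation}\label{meana}
Pa_\theta=u-(P_\beta-P)a_\theta=u+d'(\beta-\beta_0)+o(|\beta-\beta_0|),\qquad d=-P(\dot la_{\theta_0}).
\end{equation}
Since $Pa_{\beta,s}=\tilde G_{\beta,\beta_0}(G_\beta^{-1}(s))$, the derivative $d_s$ exists and equals $d$.

\medskip\noindent\emph{Step 2: oscillations.}
Let $|(\gamma,v)-(\beta,u)|\le\delta$ and put $\eta=(\alpha+1)\delta$. By Assumption~\ref{lip},
\[
\{R_\beta\le u-\eta\}\subset\{R_\gamma\le v\}\subset\{R_\beta\le u+\eta\}.
\]
Taking indicators of these sets, and then maxima over $y$ in them, gives
\begin{align*}
|a_{\gamma,v}-a_{\beta,u}|&\le a_{\beta,u+\eta}-a_{\beta,u-\eta},\\
|b_{\gamma,v}-b_{\beta,u}|&\le b_{\beta,u+\eta}-b_{\beta,u-\eta}+\Delta_{\beta,\delta}.
\end{align*}
By \eqref{meanb}, \eqref{meana} and \eqref{R2}, each right side has mean at most $2\eta+C\delta+o(|\beta-\beta_0|)$. Truncating these bounds at $1$, we see that Lemma~\ref{plug} applies to both $a_\theta$ and $b_\theta$.

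\medskip\noindent\emph{Step 3: two thresholds.}
Fix $\epsilon>0$ and let
\[
u_\pm=s+\frac{-\Gn b_{\theta_0}\pm\epsilon}{\sqrt n},\qquad
\theta_\pm=(\hat\beta,u_\pm),\qquad t_\pm=G_{\hat\beta}^{-1}(u_\pm).
\]
Then $\theta_\pm=\theta_0+O_P(n^{-1/2})$. Lemma~\ref{plug}, \eqref{meanb}, \eqref{meana} and Assumption~\ref{eff} give
\begin{align}
\sqrt n(\Pn b_{\theta_\pm}-s)&=\Gn b_{\theta_0}+\sqrt n(u_\pm-s)+o_P(1)=\pm\epsilon+o_P(1),\label{B}\\
\sqrt n(\Pn a_{\theta_\pm}-s)&=\Gn a_{\theta_0}+\sqrt n(u_\pm-s)+d_s'\sqrt n(\hat\beta-\beta_0)+o_P(1)\notag\\
&=\Gn g_s\pm\epsilon+o_P(1).\label{A}
\end{align}
Now $\hat G_i(t_\pm)$ is the average $\Pn b_{\theta_\pm}$ with one observation left out, so the two differ by at most $1/n$. By \eqref{B}, with probability tending to one,
\[
\hat G_i(t_-)<s<\hat G_i(t_+)\qquad\text{for all }i.
\]
Each $\hat G_i$ is nondecreasing. On this event, therefore,
\[
a_{\theta_-}(X_i,Y_i)\le1(\hat r_i\le s)\le a_{\theta_+}(X_i,Y_i)\qquad\text{for all }i.
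\]
Summing over $i$ and using \eqref{A}, we obtain $|T_n(s)-\Gn g_s|\le\epsilon+o_P(1)$, and $\epsilon$ is arbitrary. Finally, $Pg_s=0$ by \eqref{meanb} and $Pg_s^2<\infty$, so the central limit theorem completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

The limit theorem for DPIT residuals reduces to the behavior of two bounded averages at two thresholds. The proof also makes the variance explicit. We have $\E(a_{\theta_0}|X)=b_{\theta_0}$, and $\E(\dot l|X)=0$ by \eqref{R1}. Thus $d_s=-P(f_s\dot l)$, and $g_s$ is what remains of $f_s$ after projection on the score, as in \citet{Du} and \citet{Pi}. It follows that
\[
Pg_s^2=\E\big[b_{\theta_0}(X)\{1-b_{\theta_0}(X)\}\big]-d_s'I^{-1}d_s\le s(1-s).
\]
Pointwise bands for a uniform QQ plot, computed as if the residuals were independent, are therefore asymptotically conservative.

\appendix

\section{Additional Derivations}\label{app:reg}

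We check that the usual likelihood conditions imply \eqref{R1} and \eqref{R2}. Write $h=\beta-\beta_0$, $p_0=p_{\beta_0}$ and $\int f=\E\sum_yf(X,y)$. Condition \eqref{R1} states that $\int|D_h|\to0$, where
\[
D_h=(p_\beta-p_0-h'\dot l\,p_0)/|h|.
\]
It follows from differentiability in quadratic mean by the Cauchy--Schwarz inequality. It also follows from pointwise differentiability at $\beta_0$ in either of the two cases below.

\medskip\noindent\emph{Dominated derivative.}
Suppose that $|p_\beta-p_\gamma|\le m|\beta-\gamma|$ near $\beta_0$, with $\int m<\infty$. Dominated convergence gives \eqref{R1}, and $\E\Delta_{\beta,\delta}\le\delta\int m$ gives \eqref{R2}.

\medskip\noindent\emph{Dominated score.}
Suppose that $|\log p_\beta-\log p_\gamma|\le m|\beta-\gamma|$ near $\beta_0$, with $Pm<\infty$. Then $D_h\ge-2mp_0$, $D_h\to0$ pointwise and $\int D_h=0$. Hence $\int|D_h|=2\int D_h^-\to0$, which is \eqref{R1}. For $|\gamma-\beta|\le\delta$,
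\[
\sup_y|F_\gamma-F_\beta|\le\sum_y(p_\beta-p_\gamma)_+\le\sum_yp_\beta\min(1,m\delta).
\]
By \eqref{R1} and dominated convergence,
\[
\E\Delta_{\beta,\delta}\le P_\beta\min(1,m\delta)
\le\delta Pm+|h|\,P\{|\dot l|\min(1,m\delta)\}+o(|h|)=\delta Pm+o(|h|).
\]
This is \eqref{R2}.

Theorem 5.39 of \citet{vdV} assumes differentiability in quadratic mean and the same Lipschitz bound with $Pm^2<\infty$, so it is covered as well. The score is dominated, for example, in logistic regression with integrable covariates, and in log-linear Poisson regression with bounded or Gaussian covariates.

\section{The Role of Regularity}\label{app:ex}

Assumption~\ref{lip} does not control $F_\beta$ where $G_\beta$ is flat. The following example exploits this. It is artificial: one outcome has probability zero at $\beta_0$, and the maximizer of the likelihood is not unique. Its purpose is only to show that the three assumptions and differentiability do not suffice on their own.

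\begin{proposition}\label{ex}
There are a model and a maximum likelihood estimator such that $F_\beta(y|x)$ is everywhere differentiable in $\beta$, every $G_\beta$ is continuous, \eqref{R1} and Assumptions \ref{eff}--\ref{lip} hold, and $T_n(0.1)$ is not bounded in probability.
\end{proposition}

\begin{proof}
Let $\beta$ range over the closed disc of radius $0.01$ about $\beta_0=(1/3,2/3)$. Let $X=(W,Z)$, where $W$ is uniform on $(0.5,0.6)$ and $Z$ is independent of $W$ and uniform on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. We take
\[
F_\beta(y|x)=\begin{cases}\varphi_\beta(x),&y=0,\\ w\,\tau_y(\beta),&y=1,2,\\ 1-2^{3-y}(1-w),&y\ge3,\end{cases}
\]
where $0\le\varphi_\beta\le0.1$ and $\tau=(\tau_1,\tau_2)$ maps the parameter disc onto itself. The values for different $y$ lie in disjoint intervals.

Call the case $\varphi=0$, $\tau(\beta)=\beta$ the base model. Its maximum likelihood estimator $\tilde\beta$ consists of the relative frequencies of $Y\le1$ and $Y\le2$ among the observations with $Y\le3$. It is efficient, depends only on the $Y_i$, and takes finitely many values for each $n$.

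\medskip\noindent\emph{The map $\tau$.}
For $k\in\mathcal N=\{10^6,10^7,\ldots\}$, consider the disjoint annuli $A_k=\{1<\sqrt k|\beta-\beta_0|<2\}$. Let $V_k$ be the set of values in $A_k$ that $\tilde\beta$ can take when $n=k$. Choose $\rho_k\le1/k$ so that the closed discs of radius $2\rho_k$ about these values are disjoint and lie in $A_k$.

Let $0\le\kappa\le1$ be smooth and radial, equal to $1$ on the unit disc and to $0$ outside the disc of radius $2$. For $v\in V_k$, put $\kappa_v(\beta)=\kappa((\beta-v)/\rho_k)$, and define
\[
\chi_k=\sum_{v\in V_k}\kappa_v,\qquad
\tau(\beta)=\beta-\sum_k\sum_{v\in V_k}\kappa_v(\beta)(\beta-v).
\]
Then $\tau$ is onto, Lipschitz and differentiable, with $|\tau(\beta)-\beta|\le2|\beta-\beta_0|^2$. It equals $v$ within distance $\rho_k$ of $v\in V_k$.

\medskip\noindent\emph{The function $\varphi$.}
For each $k$, choose disjoint open discs in $\mathbb T$, with centers $z_j$ and radii $r_j$, whose union is dense and for which $\sum r_j\le\rho_k$. Consider the series
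\[
\sum_j(r_j^2-|z-z_j|^2)_+/r_j.
\]
Finitely many translates of a dense open set have dense intersection. By compactness of $\mathbb T^k$, there are therefore a finite partial sum $\xi_k$ and a number $\delta_k>0$ with the following property:
\begin{equation}\label{cheese}
\text{for any }z^1,\ldots,z^k\in\mathbb T,\text{ some }h\text{ with }|h|<\rho_k\text{ has }\min_i\xi_k(h-z^i)>\delta_k.
\end{equation}
The function $\xi_k$ is $2$-Lipschitz. The variable $\xi_k(Z)$ is positive with probability at most $\pi\rho_k^2$, and on $(0,\infty)$ it has a density bounded by $\pi\rho_k$.

Put $\psi_k=0.1\exp(-\delta_k/\xi_k)$, with $\psi_k=0$ where $\xi_k=0$, and let
\[
\varphi_\beta(x)=\sum_k1(w>0.6-k^{-1/4})\,\chi_k(\beta)\,\psi_k(\beta-z).
\]
For each $x$, this is a finite sum of smooth functions of $\beta$ that vanish near $\beta_0$. Moreover,
\begin{equation}\label{small}
P\{\varphi_\beta(X)>0\}\le\pi|\beta-\beta_0|^4.
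\end{equation}
The model is thus within total variation distance $O(|\beta-\beta_0|^2)$ of the base model. It has the same score at $\beta_0$ and satisfies \eqref{R1}.

\medskip\noindent\emph{Assumptions \ref{den} and \ref{lip}.}
Under $P_\beta$, the variable $F_\beta(Y|X)$ has no atoms, so $R_\beta(X,Y)$ is uniform. The ratio $dP/dP_\beta$ is uniformly bounded, and Assumption~\ref{den} follows.

Outside the annuli, $R_\beta(x,0)=0$. For $\beta\in A_k$, since $\beta-Z$ is uniform,
\[
R_\beta(x,0)=1(w>0.6-k^{-1/4})\,10k^{-1/4}\,\chi_k(\beta)\,J_k\big(\xi_k(\beta-z)\big),
\]
where $J_k(t)=\E[\psi_k(Z);\,\xi_k(Z)\le t]$. Here $J_k$ is bounded by $\pi\rho_k^2$ and is $\pi\rho_k$-Lipschitz, while $\nabla\chi_k=O(1/\rho_k)$. Hence $R_\beta(x,0)$ is uniformly Lipschitz in $\beta$. For $y\ge1$,
\[
R_\beta(x,y)=\E[F_\beta(y|X);\,W\le w]+\E[F_\beta(y-1|X);\,W>w].
\]
This is affine in $\tau(\beta)$ with bounded coefficients, plus, when $y=1$, terms $\chi_k(\beta)$ with coefficients at most $\pi\rho_k^2$. So Assumption~\ref{lip} holds.

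\medskip\noindent\emph{The estimator.}
With probability tending to one, $\tilde\beta$ lies in the parameter disc. Choose $\beta^*$ with $\tau(\beta^*)=\tilde\beta$, as a measurable function of the $Y_i$ and of those $Z_i$ with $Y_i\ne1$. When $n\in\mathcal N$ and $\tilde\beta\in A_n$, use \eqref{cheese} to choose it so that
\[
|\beta^*-\tilde\beta|<\rho_n\qquad\text{and}\qquad\xi_n(\beta^*-Z_i)>\delta_n\ \text{ whenever }Y_i\ne1.
\]
In all cases $\beta^*=\tilde\beta+O_P(1/n)$.

The $Z_i$ with $Y_i=1$ are still independent and uniform given the rest of the data. The bound \eqref{small} uses only the uniformity of $Z$. Hence, with probability tending to one, $\varphi_{\beta^*}(X_i)=0$ for all $i$ with $Y_i=1$. The outcome $0$ is never observed, so the likelihood at any $\beta$ is at most the base likelihood at $\tau(\beta)$, and equality holds at $\beta^*$ on this event. There $\beta^*$ is a global maximizer. Take $\hat\beta=\beta^*$ on this event and any maximizer elsewhere. Then Assumption~\ref{eff} holds.

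\medskip\noindent\emph{Divergence.}
Let $s=0.1$ and $n\in\mathcal N$. The event $\{\tilde\beta\in A_n,\ \hat\beta=\beta^*\}$ has probability tending to a positive limit, and we work on it. Define $w_n$ by $P(Y=1,W\le w_n)=s-n^{-1/3}$, so that $w_n<0.56$, and put $t_n=\tilde\beta_1w_n$. Then
\[
K_{\hat\beta}(t_n,X_j)=\tilde\beta_1W_j1(W_j\le w_n)+\varphi_{\hat\beta}(X_j)1(W_j>w_n).
\]
The first term averages to $s-n^{-1/3}+O_P(n^{-1/2})$. The second is at least $0.1/e$ whenever $W_j>0.6-n^{-1/4}$ and $Y_j\ne1$, which happens for a fraction of order $n^{-1/4}$ of the sample.

Apart from an event of vanishing probability, we therefore have $\hat G_i(t_n)>s$ for all $i$. Thus $\hat r_i\le s$ forces $Y_i=1$ and $W_i\le w_n$, and so $T_n(s)\le-n^{1/6}+O_P(1)$.
\end{proof}

\end{document}
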